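# Exact Safeguards for Explicit Step-Sizes in the Extragradient Method for Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed extragradient method when its step-sizes are only known to satisfy $\varphi(t_n)\le\lambda_{n+1}\le\Phi(t_n)$, where $t_n=\|x_n-y_n\|$ is the previous displacement. The safeguards $\varphi,\Phi$ are positive, continuous, nondecreasing and eventually constant. The relaxation parameters are bounded away from zero and the starting point is feasible. The equilibrium problems are solvable and pseudomonotone, with the usual convexity and weak upper semicontinuity.

For problems with a concave modulus $\omega$, and nonincreasing relaxation, weak convergence is guaranteed if and only if $\Phi(t)\omega(t)<t$ for all $t>0$ and $\varphi$ satisfies a condition at zero. This condition is $\limsup_{t\downarrow0}\varphi(t)/t=\infty$ in finite dimensions and $\lim_{t\downarrow0}\varphi(t)/t=\infty$ in infinite dimensions. It is also the exact condition for Lipschitz-type bifunctions under the classical step-size cap. The infinite-dimensional counterexample is built from the Cantor measure.

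We also show that every infinite run of the self-adaptive rule of Pholasa et al. with positive step-sizes has summable step-sizes. We give a counterexample to their convergence theorem and determine exactly which lower safeguards repair it.

**MSC:** 47J25; 65K15; 90C33

**Keywords:** equilibrium problem; pseudomonotone bifunction; extragradient method; explicit step-size; weak convergence; counterexample

## 1. Introduction

Throughout, $\mathbb E\ne\{0\}$ is a real Hilbert space, $C\subset\mathbb E$ is nonempty, closed and convex, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The *equilibrium problem* is to
$$\text{find }x^*\in C\text{ with } f(x^*,y)\ge0\text{ for all }y\in C.\tag{EP}$$
This format goes back to Fan [1], Muu and Oettli [2], and Blum and Oettli [3]. It covers variational inequalities, saddle point problems and Nash games.

A standard way to solve (EP) is the iteration
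$$\begin{cases}y_n=\arg\min_{y\in C}\{\lambda_nf(x_n,y)+\frac12\|x_n-y\|^2\},\\ z_n=\arg\min_{y\in C}\{\lambda_nf(y_n,y)+\frac12\|x_n-y\|^2\},\\ x_{n+1}=(1-\beta_n)x_n+\beta_nz_n.\end{cases}\tag{1.1}$$
Tran et al. [4] studied this extension of Korpelevich's method [5] with $\beta_n=1$ and a constant step-size below $\min\{\frac1{2c_1},\frac1{2c_2}\}$. Here $c_1,c_2$ are the constants in Mastroeni's Lipschitz-type condition [6]. Pholasa et al. [7], using a lemma from [8], proposed the explicit rule $\lambda_{n+1}=R_n$, where
$$R_n=\min\Big\{\sigma,\ \frac{\mu f(y_n,z_n)}{f(x_n,z_n)-f(x_n,y_n)-c_1\|x_n-y_n\|^2-c_2\|z_n-y_n\|^2+1}\Big\}.\tag{1.2}$$

Their convergence proof relies on a positive lower bound for $\lambda_n$. Other explicit rules are also analysed through such a bound, from [9, 10] to the recent work [11]. Rule (1.2), however, has an unusual feature. For a Lipschitz variational inequality, its numerator tends to zero with $t_n=\|x_n-y_n\|$, while its denominator tends to one. This suggests a question: how small, and how large, may an explicit step-size be in terms of the previous displacement?

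In this paper we answer that question for step-sizes confined to a band $\varphi(t_n)\le\lambda_{n+1}\le\Phi(t_n)$. We work under Assumption 1 below, with $x_0\in C$, $\inf\beta_n>0$, and continuous, nondecreasing, eventually constant safeguards.

1. Under the classical cap, the band guarantees weak convergence for Lipschitz-type problems exactly when $\varphi(t)/t$ is unbounded near zero, if $\dim\mathbb E<\infty$. If $\dim\mathbb E=\infty$, the exact condition is that $\varphi(t)/t$ *tends* to infinity (Theorem 3.4(a)). When the condition fails, a single variational inequality defeats every rule with $0<\lambda_{n+1}\le\varphi(t_n)$ (Theorem 4.2).
2. For problems with an arbitrary concave modulus $\omega$, and nonincreasing $\beta_n$, the lower condition is the same. The exact upper condition is $\Phi(t)\omega(t)<t$ (Theorem 3.4(b)).
3. On every Lipschitz-type problem, an infinite run of (1.2) with positive step-sizes has $\sum\lambda_n<\infty$ (Theorem 5.2). So the lower bound used in [7] holds for no infinite run. Theorem 3.3 of [7] is false (Example 6.1), and Corollary 5.4 gives the exact repair by a lower safeguard.

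Without Lipschitz continuity, step-sizes are usually found by a line search [12, 13] or by AdaGrad-type accumulation [14]. The result closest to our upper condition is that of Yoon et al. [15, Proposition 3.3]. For unconstrained Hölder equations they give a step-size that ensures $\lambda_n\omega(t_n)\le t_n$ for the *current* displacement. Under constraints, this displacement is known only after the subproblem has been solved. Theorem 3.4(b) shows that the previous displacement can be used instead, with the same threshold and for every concave modulus. We know of no earlier necessary and sufficient condition of this kind.

Several ingredients are classical. The one-step estimates follow [4, 7], and the delay is handled by Young's integral inequality. Positive multiples of skew maps are known examples of pseudomonotone operators [16]. Lemma 2.4(ii) is the averaging argument behind the RAGE theorem [17].

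Section 2 collects definitions and tools. Section 3 states the characterization and proves sufficiency. Section 4 proves necessity by means of variational inequalities. Section 5 treats rule (1.2), and Section 6 illustrates it with exact computations.

## 2. Preliminaries

We write $x_n\rightharpoonup x$ for weak convergence, $P_C$ for the metric projection, and $S$ for the solution set of (EP).

**Assumption 1.**

- (A1) $S\neq\emptyset$, $f(x,x)=0$ on $C$, and $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.
- (A2) $f(x,\cdot)$ is convex and subdifferentiable on $C$ for every $x\in C$.
- (A3) $\limsup_n f(u_n,y)\le f(u,y)$ whenever $u_n,y\in C$ and $u_n\rightharpoonup u$.

**Definition 2.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Among the problems in $\mathbb E$ satisfying Assumption 1, we consider two classes.

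(i) The *Lipschitz-type* class $\mathcal L(c_1,c_2)$, where $c_1,c_2>0$, consists of those with
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2\quad(x,y,z\in C).$$

(ii) The class $\mathcal M(\omega)$ consists of those with
$$f(x,z)\le f(x,y)+f(y,z)+\omega(\|x-y\|)\,\|y-z\|\quad(x,y,z\in C).$$

Whenever $c_1,c_2$ are given, $\sigma$ denotes a number with $0<\sigma<\min\{\frac1{2c_1},\frac1{2c_2}\}$.

**Definition 2.2.** A *safeguard* is a continuous nondecreasing function $\varphi:(0,\infty)\to(0,\infty)$ that is constant for large $t$. It satisfies *condition* (Z) in $\mathbb E$ if
$$\limsup_{t\downarrow0}\frac{\varphi(t)}t=\infty\ \text{ when }\dim\mathbb E<\infty,\qquad\lim_{t\downarrow0}\frac{\varphi(t)}t=\infty\ \text{ when }\dim\mathbb E=\infty.\tag{Z}$$

**Lemma 2.3** (Opial [18]). *Let $S\ne\emptyset$. If $\|x_n-p\|$ converges for every $p\in S$, and every weak sequential cluster point of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

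Let $\nu$ be the Cantor measure on $[0,1]$, that is, the law of $\sum_{m\ge1}2\epsilon_m3^{-m}$ for independent fair bits $\epsilon_m$. It has no atoms. Let $H=L^2(\nu;\mathbb C)$, and let $U(T)$ be multiplication by $e^{-iT\xi}$. Fix an injective Hilbert–Schmidt operator $B$ on $H$ with $\|B\|\le1$, for instance a diagonal operator with entries $2^{-k}$.

**Lemma 2.4.**

(i) *There is $\gamma\in(0,1]$ such that $\big|\int e^{-2\pi i3^k\xi}\,d\nu(\xi)\big|=\gamma$ for all integers $k\ge0$.*

(ii) *For every $\delta>0$ there is $\ell(\delta)>0$ such that $\min_{0\le T\le\ell(\delta)}\|BU(T)x\|\le\delta$ whenever $\|x\|\le1$.*

*Proof.* (i) Independence gives $|\int e^{-iT\xi}d\nu|=\prod_{m\ge1}|\cos(T3^{-m})|$. At $T=2\pi3^k$ this equals $\prod_{m\ge1}|\cos(2\pi3^{-m})|>0$.

(ii) Let $k\in L^2(\nu\otimes\nu)$ be the kernel of $B^*B$. The operator $W_\ell=\frac1\ell\int_0^\ell U(T)^*B^*BU(T)\,dT$ has kernel
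$$k(\xi,\xi')\cdot\frac1\ell\int_0^\ell e^{iT(\xi-\xi')}\,dT.$$
This kernel is dominated by $|k|$ and tends to zero off the diagonal as $\ell\to\infty$. The diagonal is a null set, so $W_\ell\to0$ in Hilbert–Schmidt norm. For $\|x\|\le1$, the mean of $\|BU(T)x\|^2$ over $[0,\ell]$ is at most $\|W_\ell\|$. This proves (ii). ∎

## 3. A Safeguarded Algorithm and Its Convergence Analysis

Fix $\beta\in(0,1]$, a sequence $\{\beta_n\}\subset[\beta,1]$, and safeguards $\varphi\le\Phi$.

**Algorithm 1** (Extragradient method with safeguarded step-sizes)

**Initialization:** Take $x_0\in C$ and $\lambda_0>0$.

**Step 1:** Compute $y_n$ from (1.1) and put $t_n=\|x_n-y_n\|$. Stop if $t_n=0$.

**Step 2:** Compute $z_n$ and $x_{n+1}$ from (1.1).

**Step 3:** Choose any $\lambda_{n+1}\in[\varphi(t_n),\Phi(t_n)]$, increase $n$, and return to Step 1.

We call $(\varphi,\Phi)$ *safe* for a class if, for every problem in the class and every run that does not stop, $\{x_n\}$ and $\{y_n\}$ converge weakly to the same solution. We use the notation
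$$s_n=\|y_n-z_n\|,\qquad r_n=t_n/\lambda_n,\qquad D_n=f(x_n,z_n)-f(x_n,y_n)-f(y_n,z_n).$$

**Remark 3.1.** By (A2), the subproblems are strongly convex and lower semicontinuous. Their optimality conditions state that, for all $w\in C$,
$$\lambda_n[f(x_n,w)-f(x_n,y_n)]\ge\langle x_n-y_n,w-y_n\rangle,\tag{3.1}$$
$$\lambda_n[f(y_n,w)-f(y_n,z_n)]\ge\langle x_n-z_n,w-z_n\rangle.\tag{3.2}$$
In particular, $t_n=0$ implies $x_n\in S$.

**Lemma 3.2.** *Under Assumption 1, a step of (1.1) with $x_n\in C$ and $\lambda_n>0$ satisfies, for all $w\in C$ and $p\in S$,*
$$s_n^2\le\lambda_nD_n,\tag{3.3}$$
$$\lambda_nf(y_n,w)\ge\langle x_n-z_n,w-z_n\rangle+\langle x_n-y_n,z_n-y_n\rangle-\lambda_nD_n,\tag{3.4}$$
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\beta_n(t_n^2+s_n^2-2\lambda_nD_n).\tag{3.5}$$
*If the problem belongs to $\mathcal L(c_1,c_2)$ and $\lambda_n\le\sigma$, then*
$$s_n^2\le2c_1\lambda_nt_n^2\le t_n^2,\qquad\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\beta(1-2\sigma c_1)t_n^2.\tag{3.6}$$

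*Proof.* Adding (3.1) at $w=z_n$ to (3.2) gives (3.4). Taking $w=y_n$ in (3.4) gives (3.3).

Now take $w=p$ in (3.4). Pseudomonotonicity gives $f(y_n,p)\le0$, and expanding the inner products yields
$$\|z_n-p\|^2\le\|x_n-p\|^2-t_n^2-s_n^2+2\lambda_nD_n.$$
Convexity of the squared norm gives (3.5). For (3.6), insert $D_n\le c_1t_n^2+c_2s_n^2$ into (3.3) and (3.5), and use $2\sigma c_1<1$ and $2\sigma c_2<1$. ∎

**Lemma 3.3.** *Consider a run of Algorithm 1 that does not stop, in either of these cases:*

(a) *the problem belongs to $\mathcal L(c_1,c_2)$ and $\Phi\le\sigma$;*

(b) *the problem belongs to $\mathcal M(\omega)$, $\{\beta_n\}$ is nonincreasing, and $\Phi(t)\omega(t)<t$ for all $t>0$.*

*Then $\|x_n-p\|$ converges for every $p\in S$, and $t_n,s_n,D_n\to0$. Moreover, there is a sequence $\eta_n\to0$ with*
$$s_n\le\lambda_n\max\{r_n,\eta_n\}\qquad(n\ge1).\tag{3.7}$$

*Proof.* Case (a) follows from (3.3) and (3.6), with $\eta_n=0$.

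In case (b) we have $D_n\le\omega(t_n)s_n$, so $2\lambda_nD_n-s_n^2\le\lambda_n^2\omega(t_n)^2$. For $n\ge1$, (3.5) therefore gives
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\beta_nt_n^2+\beta_n\Phi(t_{n-1})^2\omega(t_n)^2.\tag{3.8}$$
The last term involves two different displacements. To separate them, extend $\Phi$ continuously to $0$ and define the Stieltjes integral
$$\Psi(t)=\int_0^t\omega(u)^2\,d\big(\Phi(u)^2\big).$$
Since $\omega$ and $\Phi$ are nondecreasing, we have, both for $u\ge v$ and for $u<v$,
$$\Psi(u)-\Psi(v)\ge\omega(v)^2\big(\Phi(u)^2-\Phi(v)^2\big).$$
Apply this with $u=t_{n-1}$ and $v=t_n$, and put
$$d(t)=t^2-\Phi(t)^2\omega(t)^2,\qquad V_n=\|x_n-p\|^2+\beta_n\Psi(t_{n-1}).$$
Since $\beta_{n+1}\le\beta_n$, (3.8) gives $V_{n+1}\le V_n-\beta\,d(t_n)$. Hence $V_n$ converges and $d(t_n)\to0$.

The function $d$ is continuous and positive on $(0,\infty)$. It also tends to infinity, because $\Phi$ is eventually constant and $\omega(t)/t$ is nonincreasing. Thus $t_n\to0$. It follows that $\Psi(t_n)\to0$ and that $\|x_n-p\|$ converges.

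Finally, (3.3) gives $s_n\le\lambda_n\omega(t_n)$, which is (3.7) with $\eta_n=\omega(t_n)$. As $\{\lambda_n\}$ is bounded, $s_n\to0$ and $0\le D_n\le\omega(t_n)s_n\to0$. ∎

**Theorem 3.4.** *Let $\varphi\le\Phi$ be safeguards and let $\{\beta_n\}\subset[\beta,1]$ with $\beta>0$.*

(a) *If $\Phi\le\sigma<\min\{\frac1{2c_1},\frac1{2c_2}\}$, then $(\varphi,\Phi)$ is safe for $\mathcal L(c_1,c_2)$ if and only if $\varphi$ satisfies* (Z).

(b) *If $\{\beta_n\}$ is nonincreasing and $\omega$ is a modulus, then $(\varphi,\Phi)$ is safe for $\mathcal M(\omega)$ if and only if $\varphi$ satisfies* (Z) *and $\Phi(t)\omega(t)<t$ for all $t>0$.*

*Proof of sufficiency.* Consider a run that does not stop. Lemma 3.3 applies, so $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ are bounded. For $w\in C$ put $M_w=\sup_n\|w-z_n\|$.

*Step 1: for every $\varepsilon>0$, we have $r_n\le\varepsilon$ infinitely often.* Suppose that $r_n>\varepsilon$ for all $n>N$. Either form of (Z) provides $\tau\in(0,t_N]$ with $\varepsilon\varphi(\tau)\ge\tau$. If $n\ge N$ and $t_n\ge\tau$, then
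$$t_{n+1}=r_{n+1}\lambda_{n+1}\ge\varepsilon\varphi(t_n)\ge\tau.$$
By induction, this contradicts $t_n\to0$.

*Step 2: if $m_k\to\infty$, $r_{m_k}\le\varepsilon$ and $x_{m_k}\rightharpoonup q$, then*
$$f(q,w)\ge-2\varepsilon M_w\qquad(w\in C).\tag{3.9}$$
Indeed, (3.4) and (3.7) give
$$f(y_n,w)\ge-\big(r_n+\max\{r_n,\eta_n\}\big)M_w-r_ns_n-D_n.$$
Since $y_{m_k}\rightharpoonup q$, (3.9) follows from (A3).

*Step 3: finite dimensions.* By Step 1 there is a subsequence with $r_{m_k}\to0$ and $x_{m_k}\to q$. Step 2 gives $q\in S$. Since $\|x_n-q\|$ converges, $x_n\to q$.

*Step 4: infinite dimensions.* Fix $\varepsilon>0$, and let $m(n)$ be the first index $m\ge n$ with $r_m\le\varepsilon$. Now $\varphi(t)/t\to\infty$, so for all large $k$ we have $\varepsilon\varphi(t_{k-1})\ge2t_{k-1}$ and $\eta_k\le\varepsilon$. Hence, for large $n$ and $n\le k<m(n)$,
$$t_k\ge\varepsilon\varphi(t_{k-1})\ge2t_{k-1},\qquad s_k\le t_k.$$
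Summing a geometric series gives
$$\|x_{m(n)}-x_n\|\le\sum_{k=n}^{m(n)-1}2t_k\le4\sup_{k\ge n}t_k\longrightarrow0.$$
If $x_{n_k}\rightharpoonup q$, then $x_{m(n_k)}\rightharpoonup q$ as well, so (3.9) holds. Since $\varepsilon$ is arbitrary, $q\in S$. Lemma 2.3 gives weak convergence.

In both cases $\{y_n\}$ has the same weak limit, because $t_n\to0$. ∎

Necessity is proved in the next section.

## 4. Counterexamples among Variational Inequality Problems

For $G:C\to\mathbb E$ and $f(x,y)=\langle G(x),y-x\rangle$, problem (EP) is a variational inequality. The subproblems become
$$y_n=P_C(x_n-\lambda_nG(x_n)),\qquad z_n=P_C(x_n-\lambda_nG(y_n)),$$
and
$$f(x,z)-f(x,y)-f(y,z)=\langle G(x)-G(y),z-y\rangle.\tag{4.1}$$
So, under Assumption 1, the bound $\|G(x)-G(y)\|\le\omega(\|x-y\|)$ places the problem in $\mathcal M(\omega)$. We identify $\mathbb R$ with a line in $\mathbb E$.

**Proposition 4.1.** *If $\Phi(\tau)\omega(\tau)\ge\tau$ for some $\tau>0$, then $(\varphi,\Phi)$ is not safe for $\mathcal M(\omega)$.*

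*Proof.* Let $C=[0,\tau]$ and $G(x)=\kappa\omega(x)$, where $\kappa=\tau/(\Phi(\tau)\omega(\tau))\le1$. This map is monotone, and it has modulus $\omega$ because $\omega$ is subadditive. Also $S=\{0\}$. Take $x_0=\tau$ and $\lambda_n=\Phi(\tau)$. Then $y_n=0$ and $z_n=x_n=t_n=\tau$ for all $n$. This run is admissible, and $x_n\not\to0$. ∎

The next theorem is the main construction. The problem is fixed before the step-sizes and relaxation parameters are chosen.

**Theorem 4.2.** *Let $\varphi$ be a safeguard that violates* (Z) *in $\mathbb E$. Let $\Lambda\ge\sup\varphi$ and $L>0$. There are a closed convex set $C\subset\mathbb E$ of diameter at most $4$, an $L$-Lipschitz map $G:C\to\mathbb E$, and a point $x_0\in C$ with the following properties.*

(i) *The variational inequality satisfies Assumption 1, and $S=\{0\}$.*

(ii) *Every run of (1.1) from $x_0$ with*
$$0<\lambda_0\le\Lambda,\qquad0<\lambda_{n+1}\le\varphi(t_n),\qquad0<\beta_n\le1$$
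*has $t_n>0$ for all $n$ and does not converge weakly to $0$.*

*Proof.* Suppose first that $\dim\mathbb E<\infty$. Since $\varphi$ is bounded, there is $K$ with $\varphi(t)\le Kt$ for all $t>0$. Take
$$C=[0,1],\qquad x_0=1,\qquad G(x)=\kappa x,\qquad\kappa=\min\Big\{L,\frac1{2K},\frac1{4\Lambda}\Big\}.$$
Put $a_n=\kappa\lambda_n$, so that $a_0\le\frac14$. Inductively,
$$t_n=a_nx_n,\qquad a_{n+1}\le a_n/2,\qquad x_n-x_{n+1}=\beta_na_n(1-a_n)x_n\le a_n.$$
Hence $x_n\ge\frac12$ for all $n$, which proves this case.

Now let $\dim\mathbb E=\infty$. For some $K>0$, the set
$$\mathcal T=\{\tau>0:\varphi(\tau)\le K\tau\}$$
accumulates at zero. We make the iterates follow an orbit of $U$, and we slow them down whenever the orbit passes weakly close to $0$. Each slowdown pushes the displacement below a point of $\mathcal T$, which it can never exceed again.

*Step 1: the problem.* Give $H$ the real inner product $\operatorname{Re}\int u\bar v\,d\nu$, and identify it with a closed subspace of $\mathbb E$. Let $A$ be multiplication by $i\xi$. It is skew and injective, and $\|A\|\le1$.

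For $j\ge1$ put $\delta_j=2^{-j}$ and $\ell_j=\ell(\delta_j/2)$, as in Lemma 2.4. Choose a decreasing sequence $\tau_j\in\mathcal T$ with
$$\tau_j(\ell_j+1)\le\gamma\delta_j/8.\tag{4.2}$$
Set $\kappa=\min\{L/3,\,1/K,\,\tau_1/\Lambda\}$ and $\varepsilon_j=\min\{\kappa,\tau_{j+1}/\Lambda\}$, and define
$$h(u)=\sum_{j\ge1}2^{-j}\varepsilon_j\min\{1,(u-\delta_j)_+\}\qquad(u\ge0).$$
The function $h$ is $\kappa$-Lipschitz, $h(0)=0$, and $0<h(u)\le\kappa$ for $u>0$. Also,
$$h(u)\le\tau_{j+1}/\Lambda\quad\text{for }u\le\delta_j.\tag{4.3}$$
Let $x_0$ be the constant function $1$, and put
$$C=\{x\in H:\|x\|\le2\},\qquad g(x)=h(\|Bx\|),\qquad G(x)=g(x)Ax.$$

The map $G$ is $3\kappa$-Lipschitz on $C$, and $f(x,y)=g(x)\langle Ax,y\rangle$. Since $B$ is compact, $g$ is weakly sequentially continuous, so (A3) holds.

If $x\ne0$ and $f(x,y)\ge0$, then $\langle Ay,x\rangle=-\langle Ax,y\rangle\le0$, so $f(y,x)\le0$. If $x=0$, then $f(y,x)=0$. Thus $f$ is pseudomonotone.

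A solution $x$ satisfies $\langle G(x),y\rangle\ge0$ for all $y\in C$. This forces $G(x)=0$, and hence $x=0$. So (i) holds.

*Step 2: one iteration.* Consider a run as in (ii), and put
$$a_n=\lambda_ng(x_n),\qquad b_n=\lambda_ng(y_n),\qquad\theta_n=\beta_nb_n.$$
Assume that $0<\|x_n\|\le1$, which holds for $n=0$. Then $0<a_n\le\Lambda\kappa\le\tau_1\le\frac12$. The first projection is therefore inactive, so $y_n=x_n-a_nAx_n$ and $0<t_n\le a_n$. Moreover,
$$|b_n-a_n|\le\Lambda\kappa t_n\le a_n/2.$$
Next, $x_n-b_nAy_n=(1-ib_n\xi-a_nb_n\xi^2)x_n$. The squared modulus of this multiplier is
$$1-b_n\xi^2(2a_n-b_n-a_n^2b_n\xi^2)\le1,$$
because $b_n(1+a_n^2)\le\frac{15}8a_n$. So the second projection is inactive too, $\|z_n\|\le\|x_n\|$, and
$$x_{n+1}=(1-i\theta_n\xi-a_n\theta_n\xi^2)x_n,\qquad0<\theta_n\le\tfrac32a_n.\tag{4.4}$$
In particular,
$$0<(1-a_n\theta_n)\|x_n\|\le\|x_{n+1}\|\le\|x_n\|.\tag{4.5}$$
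By induction, all of this holds for every $n$.

Let $T_n=\sum_{k<n}\theta_k$. Since $|e^{-iu}-1+iu|\le u^2/2$, (4.4) gives $\|x_{n+1}-U(\theta_n)x_n\|\le2a_n\theta_n$. As $U$ is unitary,
$$\|x_m-U(T_m-T_n)x_n\|\le2\sum_{k=n}^{m-1}a_k\theta_k\qquad(m\ge n).\tag{4.6}$$

*Step 3: the barriers.* If $a_n\le\tau_j$, then
$$a_{n+1}\le\kappa\varphi(t_n)\le\kappa\varphi(\tau_j)\le\tau_j.$$
So once $a_n\le\tau_j$, this bound holds at all later indices.

*Step 4: bounded $T_n$.* If $\{T_n\}$ is bounded, then (4.4) shows that $\{x_n\}$ converges in norm. Since $\sum a_n\theta_n<\infty$, (4.5) shows that the limit is nonzero. Thus (ii) holds in this case.

*Step 5: $T_n\to\infty$.* We construct indices $0=n_1<n_2<\cdots$ with
$$a_{n_j}\le\tau_j,\qquad T_{n_{j+1}}-T_{n_j}\le\ell_j+1.\tag{4.7}$$
We already know that $a_0\le\tau_1$. Given $n_j$, Lemma 2.4(ii) provides $T\in[0,\ell_j]$ with $\|BU(T)x_{n_j}\|\le\delta_j/2$. Let $m$ be the first index with $T_m-T_{n_j}>T$. By Step 3,
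$$T_m-T_{n_j}\le T+2\tau_j\le\ell_j+1.$$
Using (4.6), the bound $\|U(T')-U(T)\|\le|T'-T|$, and (4.2), we obtain
$$\|x_m-U(T)x_{n_j}\|\le2\tau_j(\ell_j+1)+2\tau_j\le\delta_j/2.$$
Hence $\|Bx_m\|\le\delta_j$, and (4.3) gives $a_m\le\tau_{j+1}$. Put $n_{j+1}=m$. This completes the construction.

By Step 3 and (4.7), we have $\theta_n\to0$ and
$$\|x_n-U(T_n)x_0\|\le2\sum_{j\ge1}\tau_j(\ell_j+1)\le\gamma/4\qquad\text{for all }n.$$
Let $n(k)$ be the first index with $T_{n(k)}\ge2\pi3^k$. Then $T_{n(k)}-2\pi3^k\to0$, so Lemma 2.4(i) gives
$$\liminf_{k\to\infty}\Big|\int x_{n(k)}\,d\nu\Big|\ge\frac{3\gamma}4.$$
Therefore $\{x_n\}$ does not converge weakly to $0$. ∎

*Proof of necessity in Theorem 3.4.* The condition on $\Phi$ in (b) is necessary by Proposition 4.1.

Suppose that (Z) fails. By (4.1), the problem of Theorem 4.2 belongs to $\mathcal L(c_1,c_2)$ if $L\le2\sqrt{c_1c_2}$. It belongs to $\mathcal M(\omega)$ if $L\le\omega(4)/4$, since concavity then gives $Lt\le\omega(t)$ on $[0,4]$. The run with $\lambda_0=\Lambda$ and $\lambda_{n+1}=\varphi(t_n)$ is admissible in Algorithm 1, and it does not converge weakly to a solution. ∎

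**Remark 4.3.** The two forms of (Z) differ. Take $0<u_0<\min\{1,\sigma\}$ and $u_{j+1}=u_j^3$. Let $\varphi=u_j$ on $[u_j^2,u_j]$, interpolate linearly between these intervals, and let $\varphi=u_0$ on $[u_0,\infty)$. Then the rule $\lambda_{n+1}=\varphi(t_n)$ is safe for $\mathcal L(c_1,c_2)$ in every finite-dimensional space and in no infinite-dimensional one.

For Hölder operators, Theorem 3.4(b) gives a rule that needs no line search.

**Corollary 4.4.** *Let $\omega(t)=Lt^\alpha$ with $L>0$ and $0<\alpha\le1$. Let $\theta>0$, and let $\{\beta_n\}\subset[\beta,1]$ be nonincreasing. The rule*
$$\lambda_{n+1}=\frac\theta L\min\{1,\|x_n-y_n\|\}^{1-\alpha}$$
*is safe for $\mathcal M(\omega)$ if and only if $\theta<1$.*

## 5. Application to the Self-Adaptive Step-Size Rule

In this section the problem belongs to $\mathcal L(c_1,c_2)$, $0<\mu<\sigma$, and $c=\max\{c_1,c_2\}$. The subgradients of $f$ are not assumed to be bounded, so there is no direct bound on $r_n$. The next lemma will bound it in mean square.

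**Lemma 5.1.** *Let $p_0,\dots,p_N\in C$ form a set of diameter at most $\Delta$, and let $\ell=\sum_{k<N}\|p_{k+1}-p_k\|$. Then*
$$f(p_0,p_N)\le\sum_{k<N}f(p_k,p_{k+1})+6c\Delta\ell.$$

*Proof.* Delete the interior vertices of the polygonal path one at a time. Its length never increases.

When $j$ interior vertices remain, one of them has adjacent edges of lengths $d,d'$ with $d+d'\le2\ell/j$. By the Lipschitz-type condition, deleting it increases the sum of $f$ over the edges by at most
$$c(d^2+d'^2)\le c\min\{4\ell^2/j^2,\,2\Delta^2\}.$$
The total increase is therefore at most
$$c\int_0^\infty\min\{4\ell^2/u^2,\,2\Delta^2\}\,du=4\sqrt2\,c\Delta\ell\le6c\Delta\ell.\qquad∎$$

**Theorem 5.2.** *Let the problem belong to $\mathcal L(c_1,c_2)$. Run (1.1) with $x_0\in C$, $\lambda_0>0$, $\beta_n\in[\beta,1]$ and $\lambda_{n+1}=R_n$. Suppose that, for all $n$, $t_n>0$ and $R_n$ is defined and positive.*

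(i) *We have $\sum_n\lambda_n<\infty$ and $\sum_n\|x_{n+1}-x_n\|<\infty$. In particular, $\{x_n\}$ converges in norm.*

(ii) *The limit differs from every $q\in C$ for which there is a constant $M_0$ with*
$$f(x,w)\ge-M_0\|x-q\|\,\|w-x\|\qquad(x,w\in C).\tag{5.1}$$

*Proof.* After discarding the first step, we may assume that $\lambda_n\le\sigma$ for all $n$. By (3.6), $\{x_n\}$ has finite diameter $\Delta$, $\sum t_n^2<\infty$, and $\|x_{n+1}-x_n\|\le2t_n$.

Take $w=x_n$ and $w=z_n$ in (3.1), and $w=y_n$ in (3.2). This gives
$$f(x_n,y_n)\le-\frac{t_n^2}{\lambda_n},\qquad f(x_n,z_n)-f(x_n,y_n)\ge-\frac{t_ns_n}{\lambda_n},\qquad f(y_n,z_n)\le\frac{t_ns_n-s_n^2}{\lambda_n}.\tag{5.2}$$

Put $Q_n=t_ns_n/\lambda_n+(c_1+c_2)t_n^2$. The fraction in (1.2) has numerator at most $\mu Q_n$ and denominator at least $1-Q_n$. If $Q_n\le\frac12$, then $R_n\le2\mu Q_n$. If $Q_n>\frac12$, then $R_n\le\sigma\le2\sigma Q_n$. In both cases,
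$$R_n\le2\sigma Q_n.\tag{5.3}$$
Since $s_n\le\sqrt{2c_1\lambda_n}\,t_n$, there is a constant $M$ with
$$\lambda_{n+1}\le Mt_n^2/\sqrt{\lambda_n}.\tag{5.4}$$

Next put $e_n=t_n^2/\lambda_n$. Convexity, (5.2) and the inequality $t_ns_n-s_n^2\le t_n^2/4$ give
$$f(x_n,x_{n+1})\le\beta_nf(x_n,z_n)\le-\tfrac34\beta e_n+(c_1+c_2)t_n^2.$$
Applying Lemma 5.1 to $x_0,\dots,x_N$, we obtain
$$\tfrac34\beta\sum_{n<N}e_n\le-f(x_0,x_N)+(c_1+c_2)\sum_{n<N}t_n^2+12c\Delta\sum_{n<N}t_n.$$
The first term on the right is bounded above, because $f(x_0,\cdot)$ has a subgradient at $x_0$. Also, since $t_n=\sqrt{e_n\lambda_n}$,
$$12c\Delta t_n\le\frac\beta4e_n+\frac{(12c\Delta)^2}\beta\lambda_n.$$
Hence there is a constant $M'$, independent of $N$, with
$$\sum_{n<N}e_n\le M'\Big(1+\sum_{n<N}\lambda_n\Big).\tag{5.5}$$

Choose $\delta>0$ with $MM'\sqrt\delta\le\frac12$. Considering the cases $\lambda_n\le\delta$ and $\lambda_n>\delta$ in (5.4), we get
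$$\lambda_{n+1}\le M\sqrt\delta\,e_n+Mt_n^2/\sqrt\delta.$$
Summing and using (5.5),
$$\sum_{n\le N}\lambda_n\le\lambda_0+\frac12\Big(1+\sum_{n<N}\lambda_n\Big)+\frac M{\sqrt\delta}\sum_{n\ge0}t_n^2.$$
Thus $\sum\lambda_n<\infty$. Then $\sum e_n<\infty$ by (5.5), and $\sum t_n<\infty$ by the Cauchy–Schwarz inequality. This proves (i).

For (ii), (5.1) and (5.2) give $0<t_n\le M_0\lambda_n\|x_n-q\|$. So $x_n\ne q$ for all $n$, and
$$\|x_{n+1}-q\|\ge(1-2M_0\lambda_n)\|x_n-q\|.$$
Since $\sum\lambda_n<\infty$, the product of these factors from a sufficiently large index onward is positive. Hence $\lim\|x_n-q\|>0$. ∎

**Remark 5.3.** Condition (5.1) holds at every zero $q$ of a Lipschitz map $G$. So, for unconstrained Lipschitz pseudomonotone variational inequalities, no run as in Theorem 5.2 converges to a solution.

Condition (5.1) also holds at every interior solution $q$ of the model $f(x,y)=\langle A_1x+A_2y+v,y-x\rangle$ in [7, Example 5.1]. There $A_2$ is symmetric positive semidefinite and $(A_1+A_2)q+v=0$, so $f(x,w)\ge\langle(A_1+A_2)(x-q),w-x\rangle$.

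The gap in [7] lies in the use of its Corollary 2.9. That corollary shows that *some* number in $(\varrho\mu,\sigma)$ satisfies the required inequality. It does not show that $R_n$ lies in this interval.

**Corollary 5.4.** *Let $\varphi\le\sigma$ be a safeguard, $0<\lambda_0\le\sigma$ and $\beta_n\in[\beta,1]$. Use the rule*
$$\lambda_{n+1}=\max\{\varphi(t_n),R_n\},$$
*with $R_n=0$ if the denominator in (1.2) vanishes. Then $\varphi$ satisfies* (Z) *if and only if, for every problem in $\mathcal L(c_1,c_2)$ and every $x_0\in C$, the method stops at a solution or converges weakly to one.*

*Proof.* If (Z) holds, apply Theorem 3.4(a) with $\Phi\equiv\sigma$.

For the converse, consider $L$-Lipschitz variational inequalities with $L=\min\{1,2\sqrt{c_1c_2}\}$. By (3.3) and (4.1), they satisfy $s_n\le\lambda_nt_n$. The proof of (5.3) does not use the sign of $R_n$, so
$$\lambda_{n+1}\le\tilde\varphi(t_n),\qquad\tilde\varphi(t)=\max\big\{\varphi(t),\min\{\sigma,\,2\sigma(1+c_1+c_2)t^2\}\big\}.$$
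If $\varphi$ violates (Z), then so does the safeguard $\tilde\varphi$. Apply Theorem 4.2 to $\tilde\varphi$ with $\Lambda=\sigma$. ∎

## 6. Worked Examples

Both examples satisfy the assumptions of [7], with $c_1=c_2=\frac12$ and any $0<\mu<\sigma<1$. We use the unmodified rule $\lambda_{n+1}=R_n$, with $0<\lambda_0<1$ and any $\beta_n\in(0,1]$.

**Example 6.1.** Let $C=\mathbb R$, $G(x)=x$ and $x_0=1$. Then $y_n=(1-\lambda_n)x_n$ and $z_n=y_n+\lambda_n^2x_n$. By induction, $0<x_n\le1$ and
$$0<\lambda_{n+1}=\min\Big\{\sigma,\frac{\mu(1-\lambda_n)\lambda_n^2x_n^2}{1+\frac12\lambda_n^2(1-\lambda_n^2)x_n^2}\Big\}\le\lambda_n^2.$$
Consequently $x_n-x_{n+1}\le\lambda_n-\lambda_n^2\le\lambda_n-\lambda_{n+1}$, and so
$$x_n\ge1-\lambda_0\qquad\text{for all }n.$$
The only solution is $0$. This contradicts Theorem 3.3 and Corollary 4.1 of [7].

For $\lambda_0=\frac12$ we have $|x_5-x_4|\le2^{-16}<10^{-4}$, while the error stays at least $\frac12$. So the quantity $\|x_{n+1}-x_n\|$, which is monitored in the experiments of [7], does not certify accuracy for this rule.

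**Example 6.2.** Let $C=\mathbb R^2$, $G(u,v)=(-v,u)$ and $\|x_0\|=1$. Then $z_0-y_0=-\lambda_0^2x_0$ and
$$R_0=\frac{-\mu\lambda_0^3}{1-\frac12(\lambda_0^2+\lambda_0^4)}<0.$$
Thus the rule can also produce a negative step-size, which is why Theorem 5.2 assumes positivity.

## 7. Conclusion

Within the class of continuous, nondecreasing, eventually constant safeguards, we have determined how far the constant lower bound on an explicit extragradient step-size can be weakened. The step-size may vanish with the previous displacement exactly as far as (Z) allows, and this limit depends on whether the space is finite-dimensional. For problems with modulus $\omega$ and nonincreasing relaxation, the exact upper condition is $\Phi(t)<t/\omega(t)$. Rule (1.2) falls below the lower limit, and adding a lower safeguard restores convergence precisely when that safeguard satisfies (Z).
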